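\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ff}{F_{\rm free}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Sharp Global Guarantee for the TCTF2R Method for Missing Internet Traffic Tensor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The TCTF2R algorithm of Ling, Yu, Qi and Xu fills in missing internet traffic data by minimizing a nonconvex t-product model with two temporal penalties. Its convergence theorem says, under hypotheses on the iterates, that accumulation points are stationary. We show that the penalty on adjacent time slots, with weight $\rho_1$, yields a global guarantee. Suppose that each daily traffic series splits into windows of at most $w$ slots, with a fraction at least $p$ of each window observed, and let $\alpha=p/(1+w^2/(8\rho_1))$. If $\alpha>1/3$, then for arbitrary data, arbitrary ranks and almost every start, the algorithm converges to a point whose objective value is at most $((1+\alpha)/(3\alpha-1))^2$ times the global minimum. Here the step sizes avoid a finite set, and the rank adjustment step is a safeguard that stays idle unless an iterate nearly loses rank. The factor, the threshold $1/3$ and the order $w^2$ of $\rho_1$ cannot be improved. We also give bounds for overestimated ranks and low sampling rates, and a condition for linear convergence to the exact global minimizer. Neither incoherence nor random sampling is assumed.
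\end{abstract}

\section{Introduction}\label{Introd}

A network operator measures the traffic between origin-destination (OD) pairs at regular times, and some of the measurements are lost. The records form a tensor $G\in\R^{m_1\times m_2\times m_3}$, indexed by time slot, day and OD pair, which is known only on a set $\Omega$. To estimate the other entries, Ling, Yu, Qi and Xu \cite{LYQX} proposed the model
\begin{equation}\label{model}
\begin{array}{cl}
\displaystyle\min_{X,Y,W}&\displaystyle \frac12\|X*Y-W\|^2+\frac{\mu}{2}\|W\|^2+\frac{\rho_1}{2}\|H(X*Y)\|^2+\frac{\rho_2}{2}\|WK^\top\|^2\\[2mm]
{\rm s.t.}&P_\Omega W=P_\Omega G.
\end{array}
\end{equation}
Here $*$ is the t-product \cite{KM11}, $H$ takes differences between adjacent time slots, and $K$ takes differences between adjacent days. Their algorithm, TCTF2R, extends LMaFit \cite{WYZ12} and TCTF \cite{ZLLZ18}. A related model for the multi-tubal rank is studied in \cite{YZH20}.

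The main theorem of \cite{LYQX}, Theorem 4.15, states that accumulation points satisfy a projected form of the first-order conditions. It assumes a uniform lower bound on certain descent constants, convergence of the factors along the subsequence, and bounded level sets. The last assumption cannot hold as stated, because the objective is invariant under $(X,Y)\mapsto(cX,Y/c)$. More importantly, stationarity does not say how good the answer is. Section \ref{Examples} contains an instance in which the optimal value is zero, while TCTF2R stays above a positive level from an open set of starts. Low-rank approximation with missing entries is NP-hard in general \cite{GG11}.

Two kinds of global guarantees are close to our question. The first assumes that the data are close to an incoherent low-rank array and that $\Omega$ is random. It includes the t-product methods in \cite{LAAW16,Wu25}, the matrix methods in \cite{CLY26,Har26,MF24}, all of which use particular initializations, and the landscape theorem in \cite{GJZ17}, which adds a penalty on the rows of the factors. The second assumes that the loss has a small condition number $\kappa$ on low-rank matrices. If the search rank is $r$ and the target rank is $r'$, hard thresholding does at least as well as the best matrix of rank $r'$ when $\kappa<\sqrt{r/r'}$ \cite{LB20}. Second-order stationary points recover the target, with an error bound that is optimal up to a constant, when $\kappa<1+2\sqrt{r/r'}$, and this threshold is sharp \cite{MZ26,Zha21}. Tensor sensing is treated in \cite{AHLL26}. The usual completion loss does not satisfy such a condition; see \cite[Remark 1.8]{McR26}.

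In this paper we show that temporal stability can replace both incoherence and randomness. Suppose that each daily series splits into windows of at most $w$ slots, with a fraction at least $p$ of each window observed. The losses are otherwise arbitrary. Put $\alpha=p/(1+w^2/(8\rho_1))$. If $\alpha>1/3$, then for every $G$ and almost every start, TCTF2R, implemented as in Section \ref{Algorithm}, converges to a point with
\begin{equation}\label{headline}
\mbox{objective value}\ \le\ \Big(\frac{1+\alpha}{3\alpha-1}\Big)^2\times\mbox{global minimum of (\ref{model})}.
\end{equation}
The factor does not depend on the dimensions, the ranks, $\mu$ or $\rho_2$, and it is the best possible. For $p\le1/3$, no choice of a large $\rho_1$ gives a uniform finite factor. When the ranks are overestimated by a factor $s^2$, the constant becomes
$$\max\Big\{1,\frac{1+\alpha}{(2s+1)\alpha-1}\Big\}^2\qquad\mbox{for }\alpha>\frac1{2s+1}.$$
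With $\kappa=1/\alpha$, this expression becomes infinite at the threshold of \cite{MZ26,Zha21} and reaches one at the threshold of \cite{LB20}. To our knowledge, the exact factor between these thresholds is new, and (\ref{headline}) is the first global guarantee for TCTF2R. The passage from the model to the iterates uses established techniques \cite{AMA05,Lee19,SU15}, and we give the proofs in full.

Section \ref{Prelim} fixes the notation. In Section \ref{Model} we eliminate $W$, quantify the effect of temporal stability, and bound the objective value on a class of stationary points. Section \ref{Algorithm} shows that the algorithm converges to this class and ends with the main result, Theorem \ref{main}. Section \ref{Examples} proves sharpness, and Section \ref{Conclusion} lists what remains open.

\section{Notation and preliminaries}\label{Prelim}

\subsection{Notation}

For a matrix $B$, we write $B^*$, $B^\dagger$, $\|B\|_2$ and $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$ for its conjugate transpose, Moore--Penrose inverse, spectral norm and singular values. Real tensors carry the entrywise inner product $\ip{\cdot}{\cdot}$ and its norm $\|\cdot\|$. For a positive definite operator $A$ we put $\|Z\|_A^2=\ip{Z}{AZ}$. The operator $P_\Omega$ sets the entries outside $\Omega$ to zero. The vectors $Z(:,j,o)\in\R^{m_1}$ are the \emph{time fibres} of $Z$. A real matrix multiplies a tensor by acting on each frontal slice. Thus $H\in\R^{(m_1-1)\times m_1}$ is given by $(Hx)_i=x_i-x_{i+1}$, the matrix $K\in\R^{(m_2-1)\times m_2}$ is defined in the same way, and $\|K\|_2\le2$.

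\subsection{t-product and best low-rank approximation}

Throughout, $Z_1,\ldots,Z_{m_3}$ denote the frontal slices of $Z$ \emph{after} the unnormalized discrete Fourier transform in the third mode. The tensor is real exactly when $Z_1$ is real and $Z_k=\overline{Z_{m_3-k+2}}$ for $k\ge2$. All slicewise choices below are made so as to respect this symmetry. We identify $Z$ with the matrix ${\rm diag}(Z_1,\ldots,Z_{m_3})$. The t-product then becomes the matrix product, and
$$\ip{Z}{Z'}=\frac1{m_3}\sum_{k}{\rm Re}\,{\rm tr}(Z_k^*Z'_k).$$

A \emph{rank vector} $r=(r_k)$ consists of integers $1\le r_k\le\min\{m_1,m_2\}$ that agree on conjugate slices. Let
$$\M_{\le r}=\{Z:{\rm rank}\,Z_k\le r_k\mbox{ for all }k\},\qquad \M_r=\{Z:{\rm rank}\,Z_k=r_k\mbox{ for all }k\}.$$
A constant rank vector gives the usual bound on the tubal rank. The set $\M_r$ is a real analytic manifold with finitely many connected components. The next lemma is the Eckart--Young theorem, applied to each slice, together with an immediate property of the singular value decomposition (SVD).

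\begin{lemma}\label{EY}
(1) For every tensor $T$, ${\rm dist}(T,\M_{\le r})^2=m_3^{-1}\sum_k\sum_{i>r_k}\sigma_i(T_k)^2$.

(2) If $S^*\Gamma=0$ and $\Gamma S^*=0$, then the nonzero singular values of $S_k+\Gamma_k$ are those of $S_k$ together with those of $\Gamma_k$.

(3) A tensor $S\in\M_{\le r}$ is a nearest point of $\M_{\le r}$ to $S+\Gamma$ if and only if $S^*\Gamma=0$, $\Gamma S^*=0$ and $\|\Gamma_k\|_2\le\sigma_{r_k}(S_k)$ for all $k$.
\end{lemma}

\subsection{The \L ojasiewicz inequality}

We use the gradient inequality of \cite{Loj63} in the following form. It is obtained from the local form by covering a compact level set with finitely many neighborhoods.

\begin{lemma}\label{Loj}
Let $\Psi$ be a real polynomial, $\mathcal K$ a compact set and $v\in\R$. There are $C,\varepsilon>0$ and $\vartheta\in(0,1/2]$ such that $|\Psi(z)-v|^{1-\vartheta}\le C\|\nabla\Psi(z)\|$ for all $z\in\mathcal K$ with $|\Psi(z)-v|\le\varepsilon$.
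\end{lemma}

\section{The tensor completion model and its reformulation}\label{Model}

\subsection{Model}

Let $\rho_1>0$ and $\rho_2,\mu\ge0$, and let the factors in (\ref{model}) have slices $X_k\in\mathbb C^{m_1\times r_k}$ and $Y_k\in\mathbb C^{r_k\times m_2}$. For fixed $Z=XY$, the objective has a unique feasible minimizer $W(Z)$, which is affine in $Z$. Denote the minimum by $F(Z)$. Then (\ref{model}) is the minimization of the convex quadratic $F$ over $\M_{\le r}$, and
$$R(Z):=-\nabla F(Z)=W(Z)-H_{\rho}Z,\qquad H_\rho:=I+\rho_1H^\top H.$$
The Hessian $\A$ of $F$ is given by
$$\ip{Z}{\A Z}=\rho_1\|HZ\|^2+\min_{P_\Omega W=0}\big\{\|Z-W\|^2+\mu\|W\|^2+\rho_2\|WK^\top\|^2\big\}.$$
The minimum is at least $\|P_\Omega Z\|^2$. Testing it with $W=0$ and with $W=Z-P_\Omega Z$, we get
\begin{equation}\label{Abounds}
P_\Omega+\rho_1H^\top H\preceq\A\preceq H_\rho,\qquad \A\preceq P_\Omega+(\mu+4\rho_2)I+\rho_1H^\top H.
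\end{equation}
We always assume that $\A\succ0$. This holds for every $\Omega$ if $\mu>0$, which is the setting of \cite{LYQX}. It also holds if each time fibre contains an observed entry.

Let $F_r$ be the minimum of $F$ on $\M_{\le r}$, that is, the optimal value of (\ref{model}). Let $Z_{\rm free}$ be the minimizer of $F$ without rank constraint, and put $\Ff=F(Z_{\rm free})\ge0$. We call $Z\in\M_{\le r}$ \emph{stationary} if $Z^*R(Z)=0$ and $R(Z)Z^*=0$. On $\M_r$, these are the critical points of $F|_{\M_r}$.

\subsection{The effect of temporal stability}

We compare $\A$ with a positive definite matrix $D\in\R^{m_1\times m_1}$, because multiplication by $D^{1/2}$ preserves the rank of every slice. Our results are stated in terms of any pair $(D,\alpha)$ with
\begin{equation}\label{sandwich}
\alpha D\preceq\A\preceq D,\qquad 0<\alpha\le1.
\end{equation}
Such pairs can be read off from the sampling pattern.

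\begin{definition}
Let $0<p\le q\le1$. The set $\Omega$ is \emph{$(w,p,q)$-regular} if every time fibre can be partitioned into intervals of at most $w$ slots, in each of which the fraction of observed slots lies in $[p,q]$. The partition may depend on the fibre. If $q=1$, we say that $\Omega$ is \emph{$(w,p)$-dense}.
\end{definition}

The following proof applies a Poincar\'e inequality on each window. This device is familiar from irregular sampling \cite{Gro92}.

\begin{proposition}\label{window}
(1) If $\Omega$ is $(w,p)$-dense, then (\ref{sandwich}) holds with
\begin{equation}\label{alpha}
D=H_\rho,\qquad \alpha=\frac{p}{1+w^2/(8\rho_1)}.
\end{equation}

(2) Let $\Omega$ be $(w,p,q)$-regular, $0<\eta<1$ and $\rho_1\ge w^2/(4\eta^2)$. Put $\beta=q+\mu+4\rho_2$. Then (\ref{sandwich}) holds with
$$D=(1+\eta)(\beta I+\rho_1H^\top H),\qquad \alpha=\frac{(1-\eta)p}{(1+\eta)\beta}.$$
\end{proposition}

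\begin{proof}
Fix a time fibre $x$ and put $g=8\rho_1/w^2$. On an interval $J$ of its partition, write $x_J=\xi e+y_J$, where $e$ is the constant unit vector and $y_J\perp e$. The second smallest Laplacian eigenvalue of a path with $n\ge2$ vertices is $4\sin^2(\pi/(2n))\ge8/n^2$. Hence
\begin{equation}\label{poincare}
g\sum_J\|y_J\|^2\le\rho_1\|Hx\|^2.
\end{equation}
Let $P$ be the restriction to the observed slots, and let $p_J=\|Pe\|^2$ be the observed fraction of $J$.

(1) We have $\ip{Pe}{Px_J}=p_J\xi+\ip{Pe-p_Je}{y_J}$ and $\|Pe-p_Je\|^2=p_J(1-p_J)$. Since $p_J\ge p$, it follows that
$$\sqrt p\,|\xi|\le\|Px_J\|+\sqrt{1-p}\,\|y_J\|.$$
By the Cauchy--Schwarz inequality and $\alpha=p/(1+1/g)$,
$$\alpha\xi^2\le\|Px_J\|^2+g(1-p)\|y_J\|^2.$$
Add $\alpha\|y_J\|^2$ to both sides and note that $g(1-p)+\alpha=(1-\alpha)g$. Summing over $J$ and using (\ref{poincare}), we obtain
\begin{equation}\label{fibre}
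\alpha\big(\|x\|^2+\rho_1\|Hx\|^2\big)\le\|Px\|^2+\rho_1\|Hx\|^2.
\end{equation}
Now sum over the fibres and apply (\ref{Abounds}).

(2) Young's inequality, applied to $Px_J=\xi Pe+Py_J$, gives
$$(1-\eta)p\|x_J\|^2-\eta^{-1}\|y_J\|^2\le\|Px_J\|^2\le(1+\eta)q\|x_J\|^2+2\eta^{-1}\|y_J\|^2.$$
Since $2/\eta\le\eta g$, (\ref{poincare}) and (\ref{Abounds}) yield $(1-\eta)(pI+\rho_1H^\top H)\preceq\A\preceq D$. The left side dominates $\alpha D$ because $p\le\beta$.
\end{proof}

\subsection{Reformulation and stable points}

Given (\ref{sandwich}), introduce the scaled variables
\begin{equation}\label{scaled}
S=D^{1/2}Z,\qquad M=D^{1/2}Z_{\rm free},\qquad \Gamma=D^{-1/2}R(Z),\qquad A=D^{-1/2}\A D^{-1/2}.
\end{equation}
We keep the letter $F$ for the objective as a function of $S$. Then $\alpha I\preceq A\preceq I$, $\Gamma=A(M-S)$, and
\begin{equation}\label{expand}
F(S)-\Ff=\tfrac12\|S-M\|_A^2,\qquad F(S+E)-F(S)=-\ip{\Gamma}{E}+\tfrac12\|E\|_A^2.
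\end{equation}
In particular,
\begin{equation}\label{major}
F(S+E)-F(S)\le\tfrac12\big(\|\Gamma-E\|^2-\|\Gamma\|^2\big).
\end{equation}

\begin{definition}
A stationary point $Z\in\M_{\le r}$ is \emph{$D$-stable} if $\|\Gamma_k\|_2\le\sigma_{r_k}(S_k)$ for every $k$.
\end{definition}

Stationarity is equivalent to $S^*\Gamma=0$ and $\Gamma S^*=0$. By Lemma \ref{EY}, $Z$ is therefore $D$-stable exactly when $S$ is a nearest point of $\M_{\le r}$ to $S+\Gamma$. For matrices, the following link with second-order conditions is due to Ha, Liu and Barber \cite{HLB20}.

\begin{lemma}\label{second}
If $Z\in\M_r$ is stationary and the Hessian of $F|_{\M_r}$ at $Z$ is positive semidefinite, then $Z$ is $D$-stable.
\end{lemma}

\begin{proof}
Fix $k$ with $\Gamma_k\ne0$. Let $(\sigma,u,v)$ be the $r_k$-th singular triple of $S_k$, and let $(\gamma,x,y)$ be the leading singular triple of $\Gamma_k$. Stationarity gives $x\perp u$ and $y\perp v$. Replace the term $\sigma uv^*$ of $S_k$ by $(\sqrt\sigma u+tx)(\sqrt\sigma v+ty)^*$, and change the conjugate slice accordingly. This defines a curve in $\M_r$. By (\ref{major}), the change of $F$ along it is at most a positive multiple of $(\sigma-\gamma)t^2+t^4/2$. Hence $\gamma\le\sigma$.
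\end{proof}

For $s\ge1$, define
$$\theta(\alpha,s)=\min\Big\{1,\ \frac{(2s+1)\alpha-1}{1+\alpha}\Big\}.$$
The next proposition is the source of the sharp constant.

\begin{proposition}\label{value}
Assume (\ref{sandwich}), and let $Z\in\M_{\le r}$ be $D$-stable. Let $s\ge1$ satisfy $\theta=\theta(\alpha,s)>0$, and let $r'$ be a rank vector with $s^2r'_k\le r_k$ for all $k$. Then
\begin{equation}\label{bound}
F(Z)-\Ff\le\theta^{-2}(F_{r'}-\Ff),\qquad\mbox{and hence}\qquad F(Z)\le\theta^{-2}F_{r'}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\theta(\alpha,1/\alpha)=1$, we may assume that $s\le1/\alpha$. Let $S'\in\M_{\le r'}$ and $E=S'-S$. By (\ref{expand}), we have to show that $\|S'-M\|_A\ge\theta\|S-M\|_A$. This is trivial if $\Gamma=0$. Otherwise we rescale $S$, $S'$ and $M$ so that $\|\Gamma\|=1$.

We first show that $E$ stays away from a whole ray:
\begin{equation}\label{ray}
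\|E-c\Gamma\|\ge s\qquad\mbox{for every }c\ge s.
\end{equation}
Fix $k$, put $\sigma=\sigma_{r_k}(S_k)$, and let $\gamma_1\ge\gamma_2\ge\cdots$ be the singular values of $\Gamma_k$. They are at most $\sigma$. By Lemma \ref{EY}, $\|S'_k-S_k-c\Gamma_k\|_F^2$ is at least the sum of squares that remains when the $r'_k$ largest numbers are deleted from the list
$$\sigma_1(S_k),\ldots,\sigma_{r_k}(S_k),\ c\gamma_1,c\gamma_2,\ldots.$$
Suppose that $j$ of the deleted numbers come from the second group. Then the remaining sum is at least
$$(r_k-r'_k+j)\sigma^2+c^2\sum_{i>j}\gamma_i^2\ \ge\ s^2j\sigma^2+s^2\sum_{i>j}\gamma_i^2\ \ge\ s^2\|\Gamma_k\|_F^2,$$
because $r_k-r'_k\ge(s^2-1)r'_k\ge(s^2-1)j$. Averaging over $k$ proves (\ref{ray}).

Let $c$ minimize $\|E-c\Gamma\|$ on $[s,\infty)$, and put $U=(E-c\Gamma)/\|E-c\Gamma\|$ and $\omega=\ip{U}{\Gamma}$. Minimality gives $\omega\le0$ and $(c-s)\omega=0$. Consequently,
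\begin{equation}\label{support}
\ip{U}{E}=\|E-c\Gamma\|+c\omega\ge s+s\omega.
\end{equation}

Next write $B:=A^{-1}=bI+N$, where
$$b=\frac{1+\alpha}{2\alpha},\qquad \|N\|_2\le d:=\frac{1-\alpha}{2\alpha}.$$
Then $b-d=1$ and $s=\theta b+d$. With $N[V]=\ip{V}{NV}$, and since $0<\theta\le1$,
\begin{equation}\label{polar}
\ip{U}{N\Gamma}+\frac\theta2\big(N[U]+N[\Gamma]\big)=\frac{1+\theta}4N[U+\Gamma]-\frac{1-\theta}4N[U-\Gamma]\le d(1+\theta\omega).
\end{equation}
As $S'-M=E-B\Gamma$, (\ref{support}) and (\ref{polar}) give
\begin{align*}
\ip{U}{S'-M}-\frac\theta2\big(\|U\|_B^2+\|\Gamma\|_B^2\big)&\ge s+(s-b)\omega-\theta b-d(1+\theta\omega)\\
&=-(1-\theta)\omega\ \ge\ 0.
\end{align*}
Therefore
$$\|U\|_B\|S'-M\|_A\ge\ip{U}{S'-M}\ge\theta\|U\|_B\|\Gamma\|_B.$$
Since $\|\Gamma\|_B=\|S-M\|_A$, the first inequality in (\ref{bound}) follows. The second follows from $\Ff\ge0$ and $\theta\le1$.
\end{proof}

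When $Z_{\rm free}$ is close enough to $\M_r$, no loss occurs at all.

\begin{proposition}\label{exact}
Assume (\ref{sandwich}) with $\alpha>1/3$, put $\theta=\theta(\alpha,1)$, and suppose that
\begin{equation}\label{gap}
8m_3(F_r-\Ff)<\alpha^2\theta^2\min_k\sigma_{r_k}(M_k)^2.
\end{equation}
Then a $D$-stable point $Z$ belongs to $\M_r$, and there is $c>0$ such that $F(Z')-F(Z)\ge c\|Z'-Z\|^2$ for all $Z'\in\M_{\le r}$.
\end{proposition}

\begin{proof}
Put $\varepsilon=\sqrt{m_3}\,\|S-M\|_A$. Proposition \ref{value} and (\ref{gap}) give $2\varepsilon<\alpha\sigma_{r_k}(M_k)$ for all $k$. Also $\|\Gamma_k\|_2\le\varepsilon$ and $\|S_k-M_k\|_2\le\varepsilon/\sqrt\alpha$. By Weyl's inequality,
$$\alpha\sigma_{r_k}(S_k)>2\varepsilon-\sqrt\alpha\,\varepsilon\ge\|\Gamma_k\|_2.$$
Thus $S\in\M_r$, and there is $\nu\in(0,\alpha)$ with $\|\Gamma_k\|_2\le\nu\sigma_{r_k}(S_k)$ for all $k$. By Lemma \ref{EY}, $S$ is a nearest point of $\M_{\le r}$ to $S+\Gamma/\nu$. This means that $\ip{\Gamma}{E}\le\frac\nu2\|E\|^2$ whenever $S+E\in\M_{\le r}$. Now (\ref{expand}) gives $F(S+E)-F(S)\ge\frac12(\alpha-\nu)\|E\|^2$.
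\end{proof}

\section{The algorithm and its global guarantee}\label{Algorithm}

\subsection{Algorithmic description}

Steps 1--4 below are those of \cite{LYQX}, simplified by the identity $Y^*(YY^*)^\dagger=Y^\dagger$. Our step sizes $a_{kl}$ and $b_{kl}$ are the quotients $\alpha_{kl}/L^{(l)}_{k1}$ and $\beta_{kl}/L^{(l)}_{k2}$ of that paper. They agree on conjugate slices and lie in a fixed interval $[t_-,t_+]\subset(0,2)$.

Step 5 adjusts the ranks, and \cite{LYQX} does not specify it. We use it only as a safeguard against loss of rank, which is a known difficulty for low-rank methods \cite{LKB23}. Fix a pair satisfying (\ref{sandwich}). In the variables (\ref{scaled}), let $T_D(Z)$ be $D^{-1/2}$ times a nearest point of $\M_{\le r}$ to $S+\Gamma$. It costs one truncated SVD per slice. For $D=H_\rho$, it is the exact minimization of (\ref{model}) over $(X,Y)$ with $W=W(Z)$ fixed, and it needs no knowledge of $\alpha$. Safeguards triggered by a small singular value also appear in \cite{OGA22}.

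\medskip
\noindent\rule{\textwidth}{1pt}
\textbf{TCTF2R Algorithm}\\
\rule{\textwidth}{0.5pt}
\textbf{Input:} $P_\Omega G$, the rank vector $r$, the parameters $\rho_1,\rho_2,\mu$, and a tolerance $\tau\in[0,\infty]$.\\
\textbf{Initialize:} factors $X^{(0)},Y^{(0)}$, with $Z^{(0)}=X^{(0)}Y^{(0)}$ and $W^{(0)}=W(Z^{(0)})$.\\
\textbf{For} $l=0,1,2,\ldots$, with $(X,Y,W)=(X^{(l)},Y^{(l)},W^{(l)})$:\\
1. $X_k^+=X_k+a_{kl}(H_\rho^{-1}W_k-X_kY_k)Y_k^\dagger$ for every $k$.\\
2. $Y_k^+=Y_k+b_{kl}\big((X_k^+)^*H_\rho X_k^+\big)^\dagger(X_k^+)^*(W_k-H_\rho X_k^+Y_k)$ for every $k$.\\
3. $Z^+=X^+Y^+$.\\
4. $W^+=W(Z^+)$.\\
5. The safeguard is \emph{on} if $\sigma_{r_k}(Z^{(j)}_k)<\tau$ for some $k$ and some $j\le l$. If it is on and $F(Z^+)-F(T_D(Z^+))\ge(l+1)^{-1/2}$, replace $Z^+$ by $T_D(Z^+)$, factor it as $X^+Y^+$, and recompute $W^+$.\\
6. $(X^{(l+1)},Y^{(l+1)},Z^{(l+1)},W^{(l+1)})=(X^+,Y^+,Z^+,W^+)$.\\
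\rule{\textwidth}{1pt}
\medskip

The tolerance may be arbitrarily small. For $\tau=0$, Step 5 is absent.

\subsection{Convergence of the algorithm}

Until the end of the proof of Proposition \ref{saddle}, we use the variables (\ref{scaled}) formed with $H_\rho$. Inequality (\ref{major}) holds for them by (\ref{Abounds}). The letters $c$ and $C$ denote positive constants that do not depend on $l$.

Let $Q=Y^\dagger Y$, and let $P'$ be the orthogonal projector onto the range of $H_\rho^{1/2}X^+$. Regard the step sizes as block scalar matrices $a$ and $b$. The scaled products after Steps 1 and 2 are
\begin{equation}\label{step}
S'=S+a\Gamma Q,\qquad S^+=S'+bP'\Gamma',\qquad\mbox{where }\Gamma'=\Gamma-a\Gamma Q.
\end{equation}
Moreover $S'=P'S'Q$. These identities hold whatever the ranks of the factors are. Put
$$\Delta^2=\|\Gamma Q\|^2+\|P'\Gamma'\|^2.$$

\begin{lemma}\label{descent}
We have
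$$F(S)-F(S^+)\ge c\Delta^2,\qquad \|S'-S\|+\|S^+-S'\|\le3\Delta,\qquad \|P'\Gamma\|\le\Delta.$$
Near a stationary point in $\M_r$, the gradient of $F|_{\M_r}$ at $S$ has norm at most $C\Delta$.
\end{lemma}

\begin{proof}
On each slice,
$$\|\Gamma_k\|_F^2-\|(\Gamma'-bP'\Gamma')_k\|_F^2=a_{kl}(2-a_{kl})\|(\Gamma Q)_k\|_F^2+b_{kl}(2-b_{kl})\|(P'\Gamma')_k\|_F^2.$$
With (\ref{major}), this proves the first inequality. The second follows from (\ref{step}). The third follows from the orthogonal decomposition $P'\Gamma=P'\Gamma Q+P'\Gamma'(I-Q)$.

If $S\in\M_r$, then $Y$ has full row rank. So $Q$ projects onto the row space of $S$, and $P'$ projects onto the range of $S'$. The gradient is $-\Gamma Q-P\Gamma(I-Q)$, where $P$ projects onto the range of $S$. Near a stationary point, $S'$ is close to $S$, and hence $\|P-P'\|\le C\|S-S'\|\le C\Delta$. The last claim follows.
\end{proof}

The next proof follows the scheme of \cite{AMA05,SU15}. We apply it to the projectors, which are bounded, and not to the factors.

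\begin{proposition}\label{converge}
For every start and every $\tau$, Step 5 changes the iterate only finitely often, and $Z^{(l)}$ converges to a stationary point $Z_\star$. Every accumulation point $(X_\star,Y_\star)$ of the factors satisfies $R(Z_\star)Y_\star^*=0$ and $X_\star^*R(Z_\star)=0$. If the safeguard is ever on, then $Z_\star$ is $D$-stable.
\end{proposition}

\begin{proof}
The values $F(Z^{(l)})$ decrease to a limit $F_\infty$. Hence the iterates are bounded and $\Delta_l\to0$. Put $\varphi_l=F(Z^{(l)})-F_\infty$.

Consider the polynomial $\Psi(P,S,Q)=F(PSQ)$, where $P$, $S$ and $Q$ range over all real tensors of the appropriate sizes. At $(P',S',Q)$, its value is $F(S')$ and its partial gradients are
$$\nabla F(S')QS'^*,\qquad P'\nabla F(S')Q,\qquad S'^*P'\nabla F(S').$$
Since $\nabla F(S')=-\Gamma+O(\Delta)$, Lemma \ref{descent} shows that all three are $O(\Delta)$. By (\ref{expand}), also $F(S')-F(S)=O(\Delta^2)$. Lemma \ref{Loj} now gives $\varphi_l\le C\Delta_l^{1/(1-\vartheta)}+C\Delta_l^2$, and so
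\begin{equation}\label{lojiter}
\varphi_l^{1-\vartheta}\le C\Delta_l\qquad\mbox{for large }l.
\end{equation}
In particular $\varphi_l-\varphi_{l+1}\ge c\varphi_l^2$ for large $l$, which implies $\varphi_l=O(1/l)$. A decrease of $(l+1)^{-1/2}$ is thus eventually impossible, and Step 5 stops acting.

For large $l$ with $\varphi_l>0$, concavity, Lemma \ref{descent} and (\ref{lojiter}) yield
$$\varphi_l^\vartheta-\varphi_{l+1}^\vartheta\ge\vartheta\varphi_l^{\vartheta-1}(\varphi_l-\varphi_{l+1})\ge c\Delta_l.$$
If $\varphi_l=0$, then $\Delta_l=0$. Hence $\sum_l\Delta_l<\infty$, and $Z^{(l)}$ converges. Stationarity follows from $\Gamma S^*=\Gamma QS^*\to0$ and $S'^*\Gamma=S'^*P'\Gamma\to0$. The claim about the factors follows in the same way from $Y=YQ$ and $H_\rho^{1/2}X^+=P'H_\rho^{1/2}X^+$.

Finally, suppose that $Z_\star$ is not $D$-stable. In the variables formed with $D$, (\ref{major}) gives
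$$F(Z)-F(T_D(Z))\ge\tfrac12\big(\|\Gamma\|^2-{\rm dist}(S+\Gamma,\M_{\le r})^2\big).$$
The right side is continuous in $Z$ and positive at $Z_\star$. If the safeguard were on, Step 5 would act for all large $l$, which we have excluded.
\end{proof}

It remains to treat runs in which the safeguard stays off. We combine the null set argument of \cite{Lee19} with the invariant cone argument from stable manifold theory, which allows varying step sizes.

\begin{proposition}\label{saddle}
There is a finite set $\mathcal T\subset(0,2)$ with the following property. Let $\tau=0$, and let $a_{kl}=b_{kl}=t_l\in[t_-,t_+]\setminus\mathcal T$ be fixed in advance. Then, for Lebesgue almost every $(X^{(0)},Y^{(0)})$, all iterates lie in $\M_r$, and if $Z_\star\in\M_r$, the Hessian of $F|_{\M_r}$ at $Z_\star$ is positive semidefinite.
\end{proposition}

\begin{proof}
For $S\in\M_r$ and $a=b=t$, formula (\ref{step}) depends only on $S$ and $t$. Write $S^+=\Phi_t(S)$.

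Let $\pi(S)$ be the product of the numbers $\sigma_i(S_k)^2$ over all $k$ and all $i\le r_k$. On $\M_{\le r}$, this is a polynomial that vanishes exactly outside $\M_r$. By the Cayley--Hamilton theorem, $\pi(S)$ times the projector onto the range of $S$ is a polynomial as well. Thus, for a large integer $n$,
$$\psi(t,S)=\pi(S')^n\,\pi(\Phi_t(S))\,\det\big(d\Phi_t(S)^\top d\Phi_t(S)\big)$$
extends to a function that is polynomial in $t$, analytic in $S\in\M_r$, and zero where $\pi(S')=0$. As $\Phi_0$ is the identity, $\psi(0,S)>0$. Choose one point in each component of $\M_r$, and let $\mathcal T$ consist of the roots in $(0,2)$ of $\psi(\cdot,S)$ at these points. For $t\notin\mathcal T$, the zero set of $\psi(t,\cdot)$ is null. Outside it, $\Phi_t$ is a local diffeomorphism into $\M_r$. So preimages of null sets under $\Phi_t$ are null. The same holds for $(X,Y)\mapsto XY$, which is a submersion from the pairs of full rank onto $\M_r$. In particular, almost every run stays in $\M_r$.

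Now take a stationary point in $\M_r$ whose Hessian has a negative eigenvalue. Work in a chart centered there, with Hessian matrix $B$, and put $\chi(z)=z^\top Bz$. We have $\Phi_t(0)=0$. Let $J_t=d\Phi_t(0)$. By Lemma \ref{descent},
$$F(z)-F(\Phi_t(z))\ge c\big(\|\nabla F(z)\|^2+\|\Phi_t(z)-z\|^2\big)$$
near $0$, uniformly in $t\in[t_-,t_+]$. Comparing second-order terms, we find $c_0>0$ with
$$\chi(J_tz)\le\chi(z)-c_0\big(\|Bz\|^2+\|J_tz-z\|^2\big).$$
Let $\chi_\varepsilon=\chi+\varepsilon\|\cdot\|^2$ with $0<\varepsilon\le c_0/2$, and let $\lambda$ be the least modulus of a nonzero eigenvalue of $B$. If $\chi_\varepsilon(z)\le0$, then $\|Bz\|^2\ge\lambda|\chi(z)|\ge\lambda\varepsilon\|z\|^2$. Using $\|J_tz\|\le\|z\|+\|J_tz-z\|$ and completing the square, we obtain
$$\chi_\varepsilon(J_tz)\le\chi_\varepsilon(z)-\big(c_0\lambda\varepsilon-2\varepsilon^2/c_0\big)\|z\|^2.$$
Fix $\varepsilon$ so small that the bracket is positive and $\chi_\varepsilon(z_0)<0$ for some $z_0$. On a small closed ball $\mathcal B$ around $0$, the map $\Phi_t-J_t$ has a uniformly small Lipschitz constant. Hence there is $c_1>0$ such that
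$$\chi_\varepsilon(\Phi_t(z)-\Phi_t(z'))\le(1+c_1)\chi_\varepsilon(z-z')\qquad\mbox{if }z,z'\in\mathcal B\mbox{ and }\chi_\varepsilon(z-z')\le0.$$
Two orbits whose difference has negative $\chi_\varepsilon$ therefore cannot both remain in $\mathcal B$. For each $m$, the points whose orbit under $\Phi_{t_m},\Phi_{t_{m+1}},\ldots$ remains in $\mathcal B$ form a closed set that meets each line parallel to $z_0$ at most once. This set is null by Fubini's theorem.

The interiors of countably many such balls cover all stationary points in $\M_r$ with a negative Hessian eigenvalue. A run that converges to one of these points eventually remains in one of the balls. Pulling back the countably many null sets completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let the data $G$ and the rank vector $r$ be arbitrary, and let $(D,\alpha)$ satisfy (\ref{sandwich}).

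(1) For every start, all step sizes in $[t_-,t_+]$ and every $\tau$, the whole sequence $(Z^{(l)},W^{(l)})$ converges to $(Z_\star,W(Z_\star))$, where $Z_\star$ is stationary. Every accumulation point of $(X^{(l)},Y^{(l)},W^{(l)})$ satisfies the full KKT system of (\ref{model}).

(2) Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\tau>0$, the step sizes are as in Proposition \ref{saddle}, and the start lies outside the null set of that proposition;
\item[(b)] $\tau=0$, the step sizes and the start are as in (a), and $Z_\star\in\M_r$;
\item[(c)] $\tau=\infty$, with any start and any step sizes in $[t_-,t_+]$.
\end{itemize}
Then, for every $s\ge1$ with $\alpha>1/(2s+1)$ and every rank vector $r'$ with $s^2r'\le r$,
$$F(Z_\star)-\Ff\le\max\Big\{1,\frac{1+\alpha}{(2s+1)\alpha-1}\Big\}^2(F_{r'}-\Ff).$$
In particular, let $\Omega$ be $(w,p)$-dense and let $(D,\alpha)$ be given by (\ref{alpha}). Then, for all $\mu,\rho_2\ge0$,
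$$F(Z_\star)\le\Big(\frac{1+\alpha}{3\alpha-1}\Big)^2F_r\quad\mbox{if }\alpha>\frac13,\qquad\qquad F(Z_\star)\le F_{r'}\quad\mbox{if }r'\le\alpha^2r.$$

(3) In the situation of (2), if $\alpha>1/3$ and (\ref{gap}) holds, then $Z_\star$ is the unique global minimizer of $F$ on $\M_{\le r}$, and $(Z^{(l)},W^{(l)})$ converges R-linearly.
\end{theorem}

\begin{proof}
The KKT system consists of $W=W(XY)$, $RY^*=0$ and $X^*R=0$. So (1) is contained in Proposition \ref{converge}.

For (2), it suffices by Propositions \ref{window} and \ref{value} to show that $Z_\star$ is $D$-stable. If the safeguard is ever on, as it is in case (c), this follows from Proposition \ref{converge}. Otherwise the run coincides with the run for $\tau=0$. Its limit lies in $\M_r$, by assumption in case (b), and because $\sigma_{r_k}(Z^{(l)}_k)\ge\tau$ for all $k$ and $l$ in case (a). Proposition \ref{saddle} and Lemma \ref{second} then apply.

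For (3), Proposition \ref{exact} shows that $Z_\star\in\M_r$ is the unique global minimizer and that the Hessian of $F|_{\M_r}$ is positive definite there. With Lemma \ref{descent}, this gives $\varphi_l\le C\Delta_l^2\le C(\varphi_l-\varphi_{l+1})$ for large $l$. Thus $\varphi_l$ decays geometrically, and $\|Z^{(l)}-Z_\star\|^2\le C\varphi_l$.
\end{proof}

\begin{remark}\rm
The rank condition in (b) can sometimes be checked in advance. If $(Z_\star)_k$ has rank less than $r_k$, then the range of any accumulation point of the projectors $Q_k$ contains a vector $v\ne0$ with $(Z_\star)_kv=0$. As $\Gamma Q\to0$, also $R(Z_\star)_kv=0$, and so $W(Z_\star)_kv=0$. This is impossible if some completely observed time slots form a subtensor of $G$ whose Fourier slices have rank $m_2$. In that case Step 5 is not needed.
\end{remark}

\begin{remark}\rm
Low sampling rates are covered if the losses are spread evenly. Let each entry be observed independently with probability $p_0$, and let $m_1\ge w\ge C\eta^{-2}p_0^{-1}\log(m_1m_2m_3)$. Apply Chernoff's inequality to intervals of length between $w/2$ and $w$. It shows that $\Omega$ is $(w,(1-\eta)p_0,\min\{1,(1+\eta)p_0\})$-regular with high probability. If $\rho_1\ge w^2/(4\eta^2)$ and $\mu+4\rho_2\le\eta p_0$, Proposition \ref{window}(2) gives $\alpha=1-O(\eta)$. For small $\eta$, the factor in Theorem \ref{main} is then $1+O(\eta)$, for all data and all ranks.
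\end{remark}

\section{Examples}\label{Examples}

We now show that the guarantee cannot be improved. Both examples have two days, one OD pair and rank one, and $\mu=\rho_2=0$. Thus
$$F(Z)=\tfrac12\|P_\Omega(Z-G)\|^2+\tfrac{\rho_1}2\|HZ\|^2,\qquad Z\in\R^{m_1\times2}.$$
For $y\in\R^2\setminus\{0\}$, put $h(y)=\min_xF(xy^\top)$. This depends only on the direction of $y$.

\begin{lemma}\label{trap}
Let $J$ be a closed arc of the unit circle, shorter than a half circle. Suppose that $\min_Jh$ is smaller than the values of $h$ at both ends of $J$. Then there is a nonempty open set of starts from which $F(Z^{(l)})\ge\min_Jh$ for all $l$, for all step sizes in $[t_-,t_+]$ and all sufficiently small $\tau\ge0$. The limits of these runs have rank one.
\end{lemma}

\begin{proof}
Let $\mathcal C=\{xy^\top:x\in\R^{m_1},\ y\in J\}$. The minimizers of $F$ on this closed set form a compact set. It does not contain $0$, because $F(0)\ge h(y)$ for every $y$. By hypothesis, it lies in the interior of $\mathcal C$ relative to $\M_r$. Its points are therefore stationary, and Steps 1--4 fix them. By uniform continuity, it has a neighborhood in $\M_r$, contained in $\mathcal C$ and bounded away from $0$, which Steps 1--4 map into $\mathcal C$ for all step sizes. For small $\varepsilon$, this neighborhood contains $\{Z\in\mathcal C:F(Z)<\min_Jh+\varepsilon\}$. The latter set is open in $\M_r$ and, by descent, invariant. For small $\tau$ the safeguard stays off on it.
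\end{proof}

The first example concerns the factor and the threshold.

\begin{proposition}\label{sharp}
Let $w$ and $pw$ be integers with $0<p<1$. Let $L<((1+p)/(3p-1))^2$ if $p>1/3$, and let $L$ be arbitrary if $p\le1/3$. There are instances with $(w,p)$-dense $\Omega$ and arbitrarily large $\rho_1$ in which $F(Z_\star)>LF_r$ from a nonempty open set of starts, for all sufficiently small $\tau$.
\end{proposition}

\begin{proof}
Let $n$ be a multiple of $w$, and take $m_1=2n$ and $\rho_1=n$. In the first $n$ slots, day 1 is fully observed, and day 2 is observed in exactly $pw$ slots of each successive block of $w$. In the last $n$ slots the two days exchange roles. Fix $0<\zeta<1$, and put $g_1=1+\zeta$ and $g_2=1-\zeta/p$. The rows of $G$ are $(g_1,g_2)$ in the first half and $(g_2,g_1)$ in the second.

For $2\times2$ matrices $V=(v_{ij})$, let
$$\phi(V)=\tfrac12\big[(v_{11}-g_1)^2+(v_{22}-g_1)^2+p(v_{12}-g_2)^2+p(v_{21}-g_2)^2\big],$$
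and let $\bar h(y)=\min_{x\in\R^2}\phi(xy^\top)$. We claim that $h/n\to\bar h$ uniformly on the unit circle as $n\to\infty$. For the lower bound, apply (\ref{fibre}) to each half of each column of $Z-G$, on which $G$ is constant, and pair row $i$ with row $n+i$. This gives $h\ge n\bar h/(1+w^2/(8n))$. For the upper bound, take the minimizer $(x_1,x_2)$ in $\bar h(y)$, which is bounded uniformly in $y$. Use $x_1$ on the first half and $x_2$ on the second, joined linearly over $\lceil\sqrt n\rceil$ slots. This gives $h\le n\bar h+O(\sqrt n)$.

Let $e=(1,1)^\top$. Put $\xi=u_1-u_2$, $\eta=v_1-v_2$ and $m=(u_1+u_2+v_1+v_2)/2$. Up to terms of third order in $(u,v)$,
$$\phi\big((e+u)(e+v)^\top\big)-\phi(ee^\top)=(1+p)m^2+\frac{1-\zeta}4(\xi+\eta)^2+\frac{p+\zeta}4(\xi-\eta)^2.$$
Since $(m,\xi,\eta)$ are coordinates on the tangent space, $ee^\top$ is a strict local minimizer of $\phi$ among matrices of rank one. The minimizing $x$ in $\bar h(y)$ is unique, depends continuously on $y$, and equals $e$ at $y=e$. So the direction of $e$ is a strict local minimizer of $\bar h$. For a short arc $J$ around it and large $n$, Lemma \ref{trap} applies, and $\min_Jh=n\bar h(e)+o(n)$. On the other hand, $F_r\le n\bar h(1,-1)+o(n)$. A direct calculation gives
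$$\bar h(e)=\frac{(1+p)\zeta^2}{p},\qquad \bar h(1,-1)=\frac{(2p-(1-p)\zeta)^2}{p(1+p)}.$$
Their quotient is $\big((1+p)\zeta/(2p-(1-p)\zeta)\big)^2$. If $p>1/3$, it tends to $((1+p)/(3p-1))^2$ as $\zeta\uparrow1$. If $p\le1/3$, it tends to infinity as $\zeta\uparrow2p/(1-p)$. Choose $\zeta$ first and then $n$.
\end{proof}

In these instances, the number $\alpha$ in (\ref{alpha}) tends to $p$, so the factor in (\ref{headline}) is approached. The second example shows that $\rho_1$ has to be of order $w^2$, even when almost all entries are observed.

\begin{proposition}\label{weak}
Let $N\ge3$ be an integer, let $w$ be a multiple of $16N$, and let $0<\rho_1\le(w/(200N^2))^2$. There is an instance with $(w,1-1/N)$-dense $\Omega$ and $F_r=0$ in which $F(Z_\star)\ge w/6$ from a nonempty open set of starts, for all sufficiently small $\tau$.
\end{proposition}

\begin{proof}
Take $m_1=w$ and $n=w/N$, and let all entries of $G$ be one. Then $F_r=0$. Day 1 misses its first $n$ slots and day 2 misses its last $n$ slots. Let $J$ be the quarter circle from $(1,0)$ to $(0,-1)$. At both ends, $2h=w-n$. For $y\in J$, each of the $w-2n$ fully observed rows of $xy^\top$ has a nonpositive entry. Hence $2h\ge w-2n\ge w/3$ on $J$.

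Put $t=1/(12N)$, $\ell=n/16$ and $y=(1,-t)^\top$. Let $x_i=-1/t$ for $i\le n-\ell$, let $x_i=1$ for $i\ge n$, and interpolate linearly in between. Then day 1 is fitted exactly, and
$$2h(y)\le(w-2n)(1+t)^2+4\ell+\frac{8\rho_1}{t^2\ell}\le w-2n+\frac n4+\frac n4+\frac{18432N^2\rho_1}{n}<w-n.$$
Lemma \ref{trap} completes the proof.
\end{proof}

The function $h$ depends continuously on $\mu$ and $\rho_2$. Hence Proposition \ref{sharp} remains true with small positive values of these parameters, and in Proposition \ref{weak} such values give arbitrarily large ratios $F(Z_\star)/F_r$.

\section{Conclusion}\label{Conclusion}

The penalty on adjacent time slots makes the traffic completion model well conditioned in a metric that preserves tubal rank. As a result, the limit of TCTF2R can be compared with the global optimum, for arbitrary data and for adversarial losses of limited local density. We determined the exact factor in this comparison, the density threshold $1/3$, and the order of the penalty that is needed.

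Three questions remain. We proved sharpness only for $s=1$, and the traffic model may admit a better factor when the ranks are overestimated. Without Step 5, the global bound requires a limit of full rank, and the finite set $\mathcal T$ of excluded step sizes may contain the unit step. Finally, our convergence statements are asymptotic, and we have not bounded the number of iterations needed from a random start.

\end{document}
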